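\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\pen}{\operatorname{pen}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill$\Box$\medskip}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries On exploding gradients and the optimal rate of convergence of recurrent neural network estimates\par}
\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
Prediction of a time series is studied whose mean is generated from random inputs by a smooth recursion with a hidden state. The memory may grow with the sample size or be infinite. For every recursion satisfying mild nondegeneracy conditions, the exponent of the local minimax rate is expressed through the moments of the gradient of the recursion, and one recurrent neural network estimate is shown to attain it adaptively. For a stable $p$--smooth recursion with $d$ inputs, $r$ state variables and infinite memory the exponent is $\bar\kappa p/(\bar\kappa p+d+r)$, where $\bar\kappa$ is the minimum of $2$ and the Kesten exponent of the gradient. Hence rare gradient explosions slow down every estimate, even when the past is forgotten exponentially fast.

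\section{Introduction}

\subsection{Scope of this paper}
A recurrent network processes a long sequence by applying one map repeatedly. Kohler and Krzy\.zak (2020) showed that this pays off statistically. If the regression function is generated by $k$ steps of a $p$--smooth recursion with $d$ inputs and a scalar state, then a least squares recurrent network achieves, up to a logarithmic factor, the rate $n^{-2p/(2p+d+1)}$. The exponent does not contain $k$. But the constant produced by their proof is of order $C^{2k}$, where $C>1$ is a Lipschitz constant of the recursion. So the bound is void once $k$ exceeds a multiple of $\log n$, and it does not cover the infinite past from which that paper starts.

Does the rate survive when the memory is long, and if not, what replaces it? A Lipschitz constant cannot decide this, because a recursion driven by random inputs may expand at some times and contract at others. We answer both questions for each individual nondegenerate recursion. The answer depends on how often the backpropagated gradient becomes large. Exploding gradients are a familiar obstacle to training (Pascanu, Mikolov and Bengio (2013)). It turns out that they also determine how much can be learned by any method.

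\subsection{A regression problem with long memory}
Let $X_t$ $(t\in\Z)$ be i.i.d.\ with values in $[0,1]^d$. Let $\epsilon_t$ $(t\in\Z)$ be i.i.d., independent of the inputs and centered, with $\EXP e^{c\epsilon_t^2}<\infty$ for some $c>0$. Let
\[
G:\R^d\times\R^r\to\R\quad\mbox{and}\quad H:\R^d\times\R^r\to\R^r
\]
have finite H\"older norm $\|\cdot\|_p$ for some $p>1$. A \emph{word} of length $t\ge0$ is a sequence $w=(x_1,\dots,x_t)$ in $[0,1]^d$. We set
\[
\Phi_w=H(x_t,\cdot)\circ\dots\circ H(x_1,\cdot),\qquad J_w(z)=\partial_z\Phi_w(z)\in\R^{r\times r},
\]
and write $\Phi_t$ and $J_t$ if $w=(X_1,\dots,X_t)$. The model with memory $k$ is
\begin{equation}\label{model}
Y_t=m_t^{(k)}+\epsilon_t,\qquad m_t^{(k)}=G\big(X_t,\Phi_{(X_{t-k},\dots,X_{t-1})}(0)\big).
\end{equation}
For $r=1$ this is the model of Kohler and Krzy\.zak (2020). A \emph{prediction} $\hat Y$ is any measurable function of $(X_1,Y_1),\dots,(X_n,Y_n)$ and $X_{n+1}$. Its excess risk is
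\[
R_n(\hat Y;G,H)=\EXP|Y_{n+1}-\hat Y|^2-\EXP\epsilon_{n+1}^2=\EXP|\hat Y-m_{n+1}^{(k)}|^2 .
\]

The state space $K$ is the closure of the set of all $\Phi_w(0)$. It is compact, and $H([0,1]^d\times K)\subseteq K$. The \emph{moment Lyapunov function} of $H$ is
\[
\Lambda(q)=\lim_{t\to\infty}\frac1t\log\sup_{z\in K}\EXP\|J_t(z)\|^q\qquad(q>0).
\]
The limit exists by submultiplicativity. By H\"older's inequality $\Lambda$ is convex and $\Lambda(q)/q$ is nondecreasing, and $\Lambda(q)/q$ is bounded above since $\partial_zH$ is bounded. The Lyapunov exponent is $\lambda=\lim_{q\downarrow0}\Lambda(q)/q$.

We call $H$ \emph{stable} if $\lambda<0$ and if $\Phi_t(z)-\Phi_t(z')\to0$ in probability for all $z,z'\in K$. Then $m_t^{(\infty)}=\lim_k m_t^{(k)}$ exists a.s.\ (see Lemma \ref{le3}), so $k=\infty$ is allowed in (\ref{model}). The \emph{Kesten exponent} of a stable recursion is
\[
\kappa=\sup\{q>0:\Lambda(q)<0\}\in(0,\infty],\qquad\mbox{and we set}\quad\bar\kappa=\min\{\kappa,2\}.
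\]

\subsection{Main result}
Let $k=k_n$ satisfy $k_n/\log n\to\beta\in[0,\infty]$, where $H$ is assumed stable if $\beta=\infty$. With $\Lambda_+=\max\{\Lambda,0\}$ define
\begin{equation}\label{alpha}
\alpha(\beta)=\sup_{0<q\le2}\frac{qp-\beta(d+r)\Lambda_+(q)}{qp+d+r}\quad(\beta<\infty),
\qquad
\alpha(\infty)=\frac{\bar\kappa p}{\bar\kappa p+d+r}.
\end{equation}
Theorem \ref{th1} shows that a recurrent network estimate which knows neither $p$ nor $\Lambda$ has risk at most $n^{-\alpha(\beta)+o(1)}$. Theorem \ref{th2} shows that no prediction has a better exponent, even on a shrinking neighborhood of any given nondegenerate pair $(G,H)$.

For $\beta=0$ and $r=1$, (\ref{alpha}) is the exponent of Kohler and Krzy\.zak (2020). It remains valid for $\beta>0$ if and only if $\Lambda(2)\le0$. If $\lambda>0$, a polynomial rate is possible if and only if $\beta<p/((d+r)\lambda)$.

The formula for $\alpha(\infty)$ has a simple explanation. In a stable recursion an error of size $\delta$ in $H$ usually dies out, but with probability about $\delta^\kappa$ the inputs amplify it to order one. It therefore costs $\delta^{\bar\kappa}$ in mean square, and this has to be balanced against the estimation error $\delta^{-(d+r)/p}/n$. Most of the work lies in showing that the amplification takes place in every nondegenerate recursion, and that watching the recent responses does not help against it.

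\subsection{Discussion of related results}
The closest work is Kohler and Krzy\.zak (2020). We use their model, their type of network and their device of unfolding it in time. Further upper bounds for recurrent networks are due to Jiao, Wang and Yan (2024) for sequences of fixed length, to Chen et al.\ (2026) for nonlinear ARMA models with exogenous variables under an invertibility condition, and to Wieck-Sosa and Shalizi (2026) for processes with infinite memory. Ziemann, Sandberg and Matni (2022) obtain the classical nonparametric rates when the state is observed. Dogariu, Brahmbhatt and Hazan (2025) predict hidden nonexpansive systems. We know of no earlier result in which the optimal exponent is determined for an individual recursion, or in which the $2$ in the exponent of Stone (1982) is replaced by a dynamical invariant.

The dynamical notions are classical. The positive zero of $\Lambda$ is the tail index of Kesten (1973) for linear recursions. Moment Lyapunov functions were studied by Arnold (1984), and Baxendale and Stroock (1988) related them to the two-point motion of stochastic flows. Lemmas \ref{le6} and \ref{le7} are analogues of their results for maps which need not be invertible or twice differentiable. Power laws for the distance of two slightly different systems with common noise are known in physics (Pikovsky (1992)). For contraction on average see Diaconis and Freedman (1999). The truncated distance in Lemma \ref{le3} is used as in Hairer, Mattingly and Scheutzow (2011), and the passage from rank conditions to densities follows Chapter 7 of Meyn and Tweedie (1993). The lower bound is a conditional form of Assouad's method (cf.\ Tsybakov (2009)).

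\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $\|\cdot\|$ for the operator norm, and $\Sp$ for the unit sphere of $\R^r$. Let $p=p_0+p_1$ with $p_0\in\N$ and $0<p_1\le1$. Then $\|f\|_p$ is the maximum of the supremum norms of all partial derivatives of $f$ of orders $0,\dots,p_0$ and of the $p_1$--H\"older constants of those of order $p_0$. Truncation is denoted by $[y]=\max\{-\log n,\min\{y,\log n\}\}$.

The neighborhood $\U_n$ of $(G,H)$ consists of all pairs $(\tilde G,\tilde H)$ with
\[
\|\tilde G-G\|_p\le1,\qquad\|\tilde H-H\|_p\le1/\log n,\qquad\tilde H([0,1]^d\times K)\subseteq K.
\]
The iterates of $\tilde H$ are $\tilde\Phi_w$ and $\tilde\Phi_t$. The symbols $K$, $J$ and $\Lambda$ always refer to $H$, whereas $m_t^{(k)}$ refers to the pair which generates the data. Positive constants $c$ may change from line to line. Neither they nor the meaning of ``large $n$'' depend on the element of $\U_n$, and the constants do not depend on $n$.

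\subsection{Outline of the paper}
Section \ref{se2} describes the estimate. Section \ref{se3} contains the two theorems and examples, and Section \ref{se4} the proofs.

\section{A recurrent neural network estimate}\label{se2}
Set $L_n=\lceil(\log n)^2\rceil$ and $\bar k=\min\{k_n,L_n\}$. Let $g:\R^{d+r}\to\R$ and $h:\R^{d+r}\to\R^r$ be fully connected ReLU networks with $L_n$ hidden layers of $N$ neurons. They define the recurrent network
\[
f(x_1,\dots,x_{\bar k+1})=[g(x_{\bar k+1},z_{\bar k})],\qquad z_0=0,\quad z_i=h(x_i,z_{i-1}).
\]
Let $\F_N$ be the class of these functions. No stability constraint is put on $h$.

Write $U_t=(X_{t-\bar k},\dots,X_t)$, $n'=\lfloor(n-\bar k)/(\bar k+1)\rfloor$ and $t_i=i(\bar k+1)$. Choose $\hat N\in\{1,\dots,n\}$ and $\hat f\in\F_{\hat N}$ measurably so that they minimize, up to an error $1/n$,
\begin{equation}\label{est}
\frac1{n'}\sum_{i=1}^{n'}\big|[Y_{t_i}]-f(U_{t_i})\big|^2+\pen(N),
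\qquad\pen(N)=\frac{N^2(\log n)^{20}}{n'} .
\end{equation}
Our prediction is $\hat Y_{net}=\hat f(U_{n+1})$.

\section{Main result}\label{se3}

\begin{theorem}\label{th1}
Let $p>1$ and $\|G\|_p,\|H\|_p<\infty$. Let $k_n\in\N\cup\{\infty\}$ satisfy $k_n/\log n\to\beta\in[0,\infty]$. If $\beta=\infty$, assume that $H$ is stable. Then
\[
\sup_{(\tilde G,\tilde H)\in\U_n}R_n(\hat Y_{net};\tilde G,\tilde H)\le n^{-\alpha(\beta)+o(1)}.
\]
\end{theorem}

For a converse, the inputs must be able to move the state, and the state must matter for the response. We call $(G,H)$ \emph{nondegenerate} if the following conditions hold.
\begin{itemize}
\item[(A1)] For every $z\in K$ there are words $w_t$ of length $t$ with $\Phi_{w_t}(z)\to0$ as $t\to\infty$.
\item[(A2)] There is $t_0\in\N$ such that for every $z\in K$ the derivative of $w\mapsto\Phi_w(z)$ has rank $r$ at almost every word of length $t_0$, and $\partial_zH(x,z)$ is invertible for almost every $x\in[0,1]^d$.
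\item[(A3)] For every $z\in K$ and $v\in\Sp$ there are words $w_1,\dots,w_r$ of equal length such that $\Phi_{w_1}(z)=\dots=\Phi_{w_r}(z)$ and $J_{w_1}(z)v,\dots,J_{w_r}(z)v$ are linearly independent.
\item[(A4)] $\partial_zG$ does not vanish identically on $[0,1]^d\times K$.
\end{itemize}
For a scalar state (A3) always holds, with the empty word.

\begin{theorem}\label{th2}
In addition to the assumptions of Theorem \ref{th1}, let $(G,H)$ be nondegenerate and $k_n\to\infty$. Let $X_t$ have a density which is bounded away from zero and infinity on $[0,1]^d$, and let $\epsilon_t$ be normal with positive variance. Then
\[
\inf_{\hat Y}\sup_{(\tilde G,\tilde H)\in\U_n}R_n(\hat Y;\tilde G,\tilde H)=n^{-\alpha(\beta)+o(1)},
\]
where the infimum is over all predictions. This remains true if $\tilde G=G$ is known.
\end{theorem}

\noindent\textbf{Example 1.} Let $d=r=1$, let $X_t$ be uniform, and let $H(x,z)=a\sin(z+2\pi x)$ with $a>0$. Then $K=[-a,a]$, and (A1)--(A3) hold. Take any $G$ satisfying (A4). Since $z+2\pi X_t$ is uniform modulo $2\pi$ for every $z$,
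\[
\Lambda(q)=q\log a+\log\EXP|\cos(2\pi X_1)|^q,\qquad\lambda=\log(a/2).
\]
The bound $|H(x,z)-H(x,z')|\le a|\cos(\frac{z+z'}2+2\pi x)|\,|z-z'|$ shows that $H$ is stable for $a<2$. There are three regimes.
\begin{itemize}
\item For $a\le\sqrt2$ the exponent is $p/(p+1)$ for every length of the memory, although $H$ is not a contraction when $a\ge1$.
\item For $\sqrt2<a<2$ and infinite memory it is $\kappa p/(\kappa p+2)$, where $\kappa$ runs through all of $(0,2)$. For $a=\pi/2$ it equals $p/(p+2)$.
\item For $a>2$ and $\beta<\infty$ it is positive exactly if $\beta<p/(2\log(a/2))$.
\end{itemize}

\noindent\textbf{Example 2.} Let $d=r$ and consider the standard cell $H(x,z)=\tanh(Az+b(2x-\mathbf 1))$. Assume that $A$ is invertible and has no zero entry, and that $b$ exceeds all absolute row sums of $A$. From any state in $K$ all states near $0$ are reached in one step, and (A1) and (A2) hold. Paths of three steps ending in $0$ map $v$ to $AD_2AD_1Av$, where $D_1$ and $D_2$ can be varied in an open set of diagonal matrices. By bilinearity these vectors have the same span as for arbitrary diagonal matrices, namely $\R^r$. So (A3) holds.

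For $r=1$, $A=4$, $b=8$ and uniform inputs we have $\EXP|\partial_zH(X_1,z)|\le1/2$ and $\EXP|\partial_zH(X_1,z)|^2\ge\int_{-4}^4\cosh^{-4}(u)\,du>1$ for $|z|\le1$. Thus $H$ is stable and $1<\kappa<2$. Even this single neuron, which halves distances on average in every step, does not admit the classical rate.

\medskip
\noindent\textbf{Remark 1.} For $\beta=\infty$ the network used in the proof approximates $\tilde H$ with accuracy about $n^{-p/(\bar\kappa p+d+r)}$. If $\kappa<2$, it is polynomially larger than the network appropriate for fixed memory. If $(2-\kappa)p>d+r$, the accuracy is even finer than $n^{-1/2}$.

\medskip
\noindent\textbf{Remark 2.} The theorems determine the exponent, not the factor $n^{o(1)}$. They do not cover recursions which are not stable when $k_n/\log n\to\infty$. As in Kohler and Krzy\.zak (2020), we do not address how the least squares problem is solved.

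\section{Proofs}\label{se4}
Throughout, $\gamma=(d+r)/p$. The first derivatives of $H$ are bounded and uniformly continuous, because $p>1$. Hence for words of a fixed length the maps $(w,z)\mapsto\tilde\Phi_w(z)$ converge to $(w,z)\mapsto\Phi_w(z)$ in $C^1$, uniformly over $\U_n$. In particular, for all $T\in\N$ and $\eta>0$ there is $\varrho\in(0,1]$ such that for large $n$, all words of length $T$ and $|z'-z|\le\varrho$
\begin{equation}\label{lin}
|\tilde\Phi_w(z')-\tilde\Phi_w(z)-J_w(z)(z'-z)|\le\eta|z'-z|.
\end{equation}

\subsection{An auxiliary result from empirical process theory}

\begin{lemma}\label{le1}
Let the data be generated by $(\tilde G,\tilde H)\in\U_n$ and set $\xi_n=\EXP|m_0^{(k_n)}-m_0^{(\bar k)}|$. For large $n$, all $N\le n$ and all $f\in\F_N$,
\[
R_n(\hat Y_{net};\tilde G,\tilde H)\le c\Big(\EXP|f(U_0)-m_0^{(\bar k)}|^2+\frac{N^2(\log n)^{22}}n+\xi_n\log n\Big).
\]
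\end{lemma}

\begin{proof}
Put $Y_t'=m_t^{(\bar k)}+\epsilon_t$. The pairs $(U_{t_i},[Y'_{t_i}])$ are i.i.d. Since $\tilde G$ is bounded and the noise is sub-Gaussian, their regression function $f^*$ satisfies $|f^*(U_t)-m_t^{(\bar k)}|\le c/n$. Set
\[
\ell(f)=\int|f-f^*|^2d\PROB_{U_0},\qquad
\ell_n(f)=\frac1{n'}\sum_{i=1}^{n'}\Big(|[Y'_{t_i}]-f(U_{t_i})|^2-|[Y'_{t_i}]-f^*(U_{t_i})|^2\Big).
\]
Theorem 11.4 in Gy\"orfi et al.\ (2002) gives for $u>0$
\[
\PROB\{\exists f\in\F_N:\ell(f)-2\ell_n(f)>u\}\le14\,\mathcal N_1\Big(\frac u{80\log n},\F_N\Big)\exp\Big(-\frac{n'u}{5136(\log n)^4}\Big),
\]
where $\mathcal N_1$ is the supremum of the empirical $L_1$ covering numbers.

Unfolded in time, an element of $\F_N$ is a truncated feedforward ReLU network of depth $L\le c(\log n)^4$ and width at most $cN(\log n)^2$. So it has $W\le cN^2(\log n)^8$ weights. The subgraphs of such networks have VC dimension at most $cWL\log W$ (Bartlett et al.\ (2019)). By Lemma 9.2 and Theorem 9.4 in Gy\"orfi et al.\ (2002), the logarithm of the covering number above is at most $cN^2(\log n)^{14}$ for $u\ge1/n$. A union bound over $N$ now shows that
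\[
\Gamma=\sup_{N\le n,\ f\in\F_N}\big(\ell(f)-2\ell_n(f)-2\pen(N)\big)
\]
satisfies $\PROB\{\Gamma>u\}\le\exp(-n'u/(5136(\log n)^4))$ for large $n$ and all $u>0$. Thus $\EXP\Gamma\le c(\log n)^4/n'$.

Replacing $Y$ by $Y'$ changes (\ref{est}) by at most $\Xi=(4\log n/n')\sum_i|Y_{t_i}-Y'_{t_i}|$. Hence for every $f\in\F_N$
\[
\ell(\hat f)\le\Gamma+2\ell_n(f)+2\pen(N)+2/n+4\Xi .
\]
We have $\EXP\ell_n(f)=\ell(f)$ and $\EXP\Xi=4\xi_n\log n$. Moreover $\hat f$ is independent of $U_{n+1}$, because $t_{n'}\le n-\bar k$, and $\EXP|m_{n+1}^{(k_n)}-m_{n+1}^{(\bar k)}|^2\le c\xi_n$. Taking expectations completes the proof.
\end{proof}

\subsection{Approximation results for recursions}

\begin{lemma}\label{le2}
For all $A,B\ge1$ there is $c$ with the following property. Let $F:\R^{d+r}\to\R$ satisfy $\|F\|_p\le B$, and let $0<\delta\le1/2$, $L\ge c\log(1/\delta)$ and $N\ge c\delta^{-\gamma/2}$. Then some ReLU network with $L$ hidden layers of $N$ neurons differs from $F$ by at most $\delta$ on $[-A,A]^{d+r}$.
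\end{lemma}

\begin{proof}
This is Theorem 2 a) of Kohler and Langer (2021), also stated as Lemma 3 a) in Kohler and Krzy\.zak (2020).
\end{proof}

The next lemma replaces the factor $C^{2k}$.

\begin{lemma}\label{le3}
a) Let $0<q\le2$, $\Lambda'\ge0$ and $\Lambda'>\Lambda(q)$. Let $n$ be large, $(\tilde G,\tilde H)\in\U_n$, $z\in K$ and $0<\delta\le1$. Let $Z'_t$ be a function of $X_1,\dots,X_t$, with $|Z_0'-z|\le\delta$ and $|Z_t'-\tilde H(X_t,Z'_{t-1})|\le\delta$ for $t\ge1$. Then for all $t\ge0$
\[
\EXP\min\{1,|\tilde\Phi_t(z)-Z_t'|\}^2\le c\,(t+1)\,e^{t\Lambda'}\delta^q .
\]
b) If $H$ is stable, then for large $n$, all $(\tilde G,\tilde H)\in\U_n$, all $z,z'\in K$ and all $t$
\[
\EXP|\tilde\Phi_t(z)-\tilde\Phi_t(z')|\le ce^{-t/c}.
\]
Consequently $m_t^{(\infty)}$ exists a.s., and $\EXP|m_t^{(k)}-m_t^{(l)}|\le ce^{-l/c}$ for $l<k\le\infty$.
\end{lemma}

\begin{proof}
a) Choose $T$ with $\sup_{y\in K}\EXP\|J_T(y)\|^q\le2^{-q-2}e^{T\Lambda'}$. By (\ref{lin}) there is $\varrho$ such that for large $n$
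\begin{equation}\label{block}
\EXP|\tilde\Phi_T(y')-\tilde\Phi_T(y)|^q\le2^{-q-1}e^{T\Lambda'}|y'-y|^q\qquad(y\in K,\ |y'-y|\le\varrho).
\end{equation}
Let $\rho_i=|\tilde\Phi_{iT}(z)-Z'_{iT}|$ and $V_i=\min\{\rho_i,\varrho\}^q$. In $T$ steps $Z'$ deviates by at most $c\delta$ from the exact path started at $Z'_{iT}$. So on $\{\rho_i\le\varrho\}$, (\ref{block}) and $(a+b)^q\le2^q(a^q+b^q)$ give
\[
\EXP\{V_{i+1}\,|\,X_1,\dots,X_{iT}\}\le\tfrac12e^{T\Lambda'}V_i+c\delta^q.
\]
On $\{\rho_i>\varrho\}$ we have $V_{i+1}\le V_i$. Hence $\EXP V_{i+1}\le e^{T\Lambda'}\EXP V_i+c\delta^q$, and $\EXP V_i\le c(i+1)e^{iT\Lambda'}\delta^q$. For $iT\le t<(i+1)T$ the distance at time $t$ is at most $c(\rho_i+\delta)$. Since $q\le2$, the random variable in the assertion is at most $c(V_i+\delta^q)$.

b) Take $q\le1$ with $\Lambda(q)<0$, and $\Lambda'=0$. Define $V_i$ as above with $Z_t'=\tilde\Phi_t(z')$. The same argument shows that $\EXP V_i$ is nonincreasing, and that $\EXP V_1\le V_0/2$ if $\rho_0\le\varrho$.

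For $\tilde H=H$, the function $(z,z')\mapsto\EXP V_i$ is continuous on $K^2$ and decreases to zero. By Dini's theorem it is at most $\varrho^q/4$ on $K^2$ for some $i=i_*\ge1$. Then $\EXP V_{i_*}\le\varrho^q/2$ for all $\tilde H$ if $n$ is large. So $\EXP V_{i_*}\le V_0/2$ holds whether or not $\rho_0\le\varrho$. Iterating and using $\rho_i\le cV_i$ we get the first claim.

Finally, $m_t^{(k)}$ and $m_t^{(l)}$ arise by applying the last $l$ steps to two states in $K$ which are independent of these steps. This gives the bound for finite $k$. It is summable in $l$ for $k=l+1$, so the limit exists and satisfies it too.
\end{proof}

\subsection{Auxiliary results on steering the state}
In this subsection and the next we work under the assumptions of Theorem \ref{th2}. A word $w$ of length at least $t_0$ is \emph{regular at $z$} if its last $t_0$ letters lie in $(0,1)^d$ and the derivative of $\Phi_w(z)$ with respect to them has rank $r$. This is an open condition on $(w,z)$. A \emph{regular state} is a point $\Phi_w(z)$ where $z\in K$, the word $w$ has length $t_0$ and is regular at $z$, and $J_w(z)$ is invertible.

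By (A2) and Fubini's theorem, $J_w(z)$ is invertible for every $z\in K$ and almost every $w$ of any given length. By (A1) and the definition of $K$, an open set meeting $K$ can be reached from any $z\in K$ by words of every sufficiently large length. Perturbing the last $t_0$ letters of such a word shows that the regular states are dense in $K$.

\begin{lemma}\label{le4}
Let $w$ have length $t$ and be regular at $z$. There are arbitrarily small neighborhoods $V$ of $w$ in $[0,1]^{dt}$ with the following property. For some neighborhood $O$ of $\Phi_w(z)$, some $c>0$, all $z'$ near $z$, large $n$ and all $(\tilde G,\tilde H)\in\U_n$ we have $O\subseteq\{\tilde\Phi_{w'}(z'):w'\in V\}$ and, for all Borel sets $A$,
\[
c\,|A\cap O|\le\PROB\{(X_1,\dots,X_t)\in V,\ \tilde\Phi_t(z')\in A\}\le|A|/c .
\]
In particular, regular states are interior points of $K$.
\end{lemma}

\begin{proof}
Select $r$ coordinates of the last $t_0$ letters with respect to which the derivative $D$ of $\Phi_w(z)$ is invertible. Let $V=V_1\times V_2$, where $V_1$ is a small ball in the selected coordinates and $V_2$ is a neighborhood in the others. If $V$ is small, $z'$ is near $z$ and $n$ is large, the corresponding derivative of $\tilde\Phi_{w'}(z')$ differs from $D$ by at most $1/(2\|D^{-1}\|)$ on $V$.

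Fixing the other coordinates, we obtain a diffeomorphism of $V_1$ onto its image whose Jacobian is bounded above and below. The image contains a ball of fixed radius around the image of the center. If $V_2$ and $|z'-z|$ are small enough and $n$ is large, all these balls contain one neighborhood $O$ of $\Phi_w(z)$. Change variables and integrate over $V_2$.
\end{proof}

\begin{lemma}\label{le5}
For every regular state $y$ there is $t_*\in\N$ with the following property. For all $z\in K$ and $v\in\Sp$ there are words $w_1,\dots,w_r$ of length $t_*$, regular at $z$, such that $\Phi_{w_i}(z)=y$ for all $i$ and the vectors $J_{w_i}(z)v$ form a basis.
\end{lemma}

\begin{proof}
We first show:
\begin{itemize}
\item[$(*)$] For each $z\in K$ and all sufficiently large $t$ there is a word $w$ of length $t$, regular at $z$, with $\Phi_w(z)=y$ and $J_w(z)$ invertible.
\end{itemize}
Write $y=\Phi_{w_0}(z_0)$ as in the definition of a regular state. By Lemma \ref{le4}, every point of an open neighborhood of $z_0$ is led to $y$ by a regular word of length $t_0$ with invertible $J$. For large $t$, the words of length $t-t_0$ which lead from $z$ into this neighborhood form a nonempty relatively open set. So one of them has invertible $J$. Concatenation gives $(*)$.

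Given $(z,v)$, append to the words of (A3) one common word from $(*)$. The resulting words have all required properties, except that their common length depends on $(z,v)$. By Lemma \ref{le4}, small modifications of them work for all $(z',v')$ near $(z,v)$. As $K\times\Sp$ is compact, finitely many lengths suffice. By $(*)$ with $z=y$, we can append common loops from $y$ to $y$ which make all these lengths equal.
\end{proof}

\subsection{Large deviations of the gradient}
The definition of $\Lambda$ involves the most expanding state and direction. We now show that every state and direction produce the same growth.

\begin{lemma}\label{le6}
For $q>0$ the value $\Lambda(q)$ is finite, and $\frac1t\log\EXP|J_t(z)v|^q\to\Lambda(q)$ uniformly on $K\times\Sp$.
\end{lemma}

\begin{proof}
Set $f_t(z)=\EXP\|J_t(z)\|^q$, $g_t(z,v)=\EXP|J_t(z)v|^q$, $a_t=\sup_Kf_t$ and $b_t=\inf_{K\times\Sp}g_t$. The function $g_t$ is continuous and positive on $K\times\Sp$, so $b_t>0$. By the chain rule $b_{s+t}\ge b_sb_t$. Hence $\frac1t\log b_t$ tends to a finite limit $\Lambda_0\le\Lambda(q)$, and $b_t\le e^{t\Lambda_0}$ for all $t$. We have to show $\Lambda(q)\le\Lambda_0$.

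First we claim that each regular state $y$ has a neighborhood $O_y$ and a constant $c_y$ with
\begin{equation}\label{avg}
\int_{O_y}f_t(y')\,dy'\le c_yb_t\qquad\mbox{for all }t.
\end{equation}
Fix $(z,v)$ and take the words of Lemma \ref{le5}. There are balls $B_i$ around the basis vectors $J_{w_i}(z)v$ such that $\sum_i|Av_i|^q\ge c\|A\|^q$ for every matrix $A$ and all $v_i\in B_i$. Apply Lemma \ref{le4} to $w_i$, with neighborhoods so small that $J_{w'}(z')v'\in B_i$. Conditioning on the first $t_*$ inputs gives, for $(z',v')$ near $(z,v)$ and a neighborhood $O$ of $y$,
\[
g_{t_*+t}(z',v')\ge c\int_O\inf_{v_i\in B_i}g_t(y',v_i)\,dy'\qquad(i=1,\dots,r).
\]
Sum over $i$ and use $g_{t_*+t}\le cg_t$. This yields $\int_Of_t\le cg_t(z',v')$. Covering $K\times\Sp$ by finitely many such neighborhoods and intersecting the sets $O$ proves (\ref{avg}).

Next we claim that for each $\eta>0$ there is $c_\eta$ with
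\begin{equation}\label{rec}
a_{t_0+t}\le c_\eta b_t+\eta a_t\qquad\mbox{for all }t.
\end{equation}
We have $f_{t_0+t}(z')\le c_0\EXP f_t(\Phi_{t_0}(z'))$ with $c_0$ independent of $t$. Fix $z\in K$. By (A2), almost every word $w$ of length $t_0$ is regular at $z$ and leads to a regular state $y$. For such $w$ take $V_w$ from Lemma \ref{le4}, so small that $\Phi_{w'}(z')\in O_y$ for $w'\in V_w$ and $z'$ near $z$. Finitely many $V_w$ cover a set of probability at least $1-\eta/c_0$. By the upper bound in Lemma \ref{le4} and by (\ref{avg}), each of them contributes at most $cb_t$ to $\EXP f_t(\Phi_{t_0}(z'))$. For $z'\in K$ the remaining words contribute at most $\eta a_t/c_0$. Compactness of $K$ gives (\ref{rec}).

Take $\eta=e^{t_0\Lambda_0}/2$. Then $a_t'=a_te^{-t\Lambda_0}$ satisfies $a'_{t_0+t}\le c+a_t'/2$. So it is bounded, and $\Lambda(q)\le\Lambda_0$.
\end{proof}

\begin{lemma}\label{le7}
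Let $q>0$, let $\mu$ be a subgradient of $\Lambda$ at $q$, and set $I=q\mu-\Lambda(q)$. Then $I\ge0$, and for every $\eta>0$ and all sufficiently large $T$
\begin{equation}\label{ld}
\inf_{(z,v)\in K\times\Sp}\PROB\Big\{e^{T(\mu-\eta)}\le|J_T(z)v|\le e^{T(\mu+\eta)}\Big\}\ge e^{-T(I+\eta)}.
\end{equation}
\end{lemma}

\begin{proof}
If $\Lambda$ is differentiable at $q$, we argue as for the G\"artner--Ellis theorem. Let $S=\log|J_T(z)v|$, $0<\eta_1<\eta/(1+q)$ and $0<s<q$. Uniformly in $(z,v)$,
\[
\EXP\{e^{qS};|S-T\mu|>\eta_1T\}\le e^{T(\Lambda(q+s)-s(\mu+\eta_1)+o(1))}+e^{T(\Lambda(q-s)+s(\mu-\eta_1)+o(1))}.
\]
For small $s$ both exponents are smaller than $\Lambda(q)$. By Lemma \ref{le6} we conclude $\EXP\{e^{qS};|S-T\mu|\le\eta_1T\}\ge e^{T(\Lambda(q)-o(1))}$. On this event $e^{qS}\le e^{Tq(\mu+\eta_1)}$, and (\ref{ld}) follows.

In general, consider the set of all pairs $(\mu,I)\in\R^2$ for which (\ref{ld}) holds for every $\eta>0$ and all large $T$. It is closed. It is also convex: since the bound is uniform in $(z,v)$, we may split the $T$ steps into two parts and use the chain rule. The one-sided derivatives of $\Lambda$ at $q$ are limits of derivatives at points tending to $q$, and every subgradient is a convex combination of the two. This proves (\ref{ld}), which implies $I\ge0$.
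\end{proof}

\subsection{Proof of Theorem \ref{th1}}
If $\alpha(\beta)=0$, the assertion follows from $|\hat Y_{net}|\le\log n$. So let $\alpha(\beta)>0$. For $\beta<\infty$ we have $\xi_n=0$ for large $n$. For $\beta=\infty$, Lemma \ref{le3} b) shows that $\xi_n$ decreases faster than any power of $n$.

Let $\delta=n^{-u}$ with $0<\gamma u\le1$, and let $A=\|H\|_p+3$. By Lemma \ref{le2}, applied to each component, there are networks $g$ and $h$ of depth $L_n$ and width $N\le c\delta^{-\gamma/2}\le n$ which approximate $\tilde G$ and $\tilde H$ within $\delta$ on $[-A,A]^{d+r}$. The states of the corresponding $f\in\F_N$ stay in $[-A,A]^r$, so they satisfy the assumptions on $Z_t'$ in Lemma \ref{le3} a). Since $\tilde G$ is bounded and Lipschitz continuous, Lemmas \ref{le1} and \ref{le3} a) yield
\[
\sup_{\U_n}R_n(\hat Y_{net};\tilde G,\tilde H)\le c(\log n)^{22}\big(e^{\bar k\Lambda'}n^{-qu}+n^{\gamma u-1}\big)
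\]
whenever $0<q\le2$, $\Lambda'\ge0$ and $\Lambda'>\Lambda(q)$.

For $\beta<\infty$ take $u=(1+\beta\Lambda')/(q+\gamma)$. Up to $o(1)$, both terms then have the exponent $(q-\gamma\beta\Lambda')/(q+\gamma)$. By the choice of $q$ and $\Lambda'$ this can be made arbitrarily close to $\alpha(\beta)$, and $\gamma u\le1$ holds as soon as it is positive. For $\beta=\infty$ take $q<\bar\kappa$, $\Lambda'=0$ and $u=1/(q+\gamma)$, and let $q\uparrow\bar\kappa$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}
By Theorem \ref{th1} only the lower bound remains. Fix $\alpha(\beta)<s<s'$. We show that the minimax risk is at least $n^{-s'}$ for large $n$.

\medskip
\emph{The first step} fixes the size $n^{-u}$ of a perturbation and the way in which it will be amplified. We find $u>0$, $q\in(0,2]$ and $\tau_0,\mu,I\ge0$ with
\begin{equation}\label{par}
s+\gamma u>1,\qquad\tau_0\le\beta,\qquad\tau_0\mu\le u,\qquad2(u-\tau_0\mu)+\tau_0I=s,
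\end{equation}
where $\mu$ and $I$ are as in Lemma \ref{le7} if $\tau_0>0$, and $\mu=I=0$ otherwise.

Let $\beta<\infty$. With $\Lambda_+(0)=0$ the function $\Lambda_+$ is continuous on $[0,2]$. The map $u\mapsto\max_{0\le q\le2}(qu-\beta\Lambda_+(q))$ is continuous and unbounded and vanishes at $0$. Choose $u>0$ where it equals $s$, and a maximizer $q$. Then $q>0$ and
\begin{equation}\label{su}
s=qu-\beta\Lambda_+(q).
\end{equation}
If $\gamma u\le1-s$, then (\ref{su}) would give $s(q+\gamma)\le q-\gamma\beta\Lambda_+(q)$, contrary to $s>\alpha(\beta)$.

By optimality of $q$, the convex function $\beta\Lambda_+$ has a subgradient at $q$ which is at most $u$, and equal to $u$ if $q<2$. Such a subgradient has the form $\tau_0\mu$, where $\mu$ is a subgradient of $\Lambda$ at $q$, $0\le\tau_0\le\beta$ and $\tau_0\Lambda(q)=\beta\Lambda_+(q)$. If $\tau_0>0$, then $\Lambda(q)\ge0$, and $I\ge0$ implies $\mu\ge0$. Now (\ref{su}) reads $s=q(u-\tau_0\mu)+\tau_0I$. This is the last relation in (\ref{par}), because $q=2$ or $u=\tau_0\mu$.

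Let $\beta=\infty$. Put $q=\bar\kappa$ and $u=s/q$, so that $s+\gamma u>1$. If $\kappa\ge2$, take $\tau_0=0$. If $\kappa<2$, then $\Lambda(\kappa)=0$ and any subgradient $\mu$ at $\kappa$ is positive. We take $\tau_0=u/\mu$ and get $\tau_0I=\kappa u=s$.

In both cases let $\tau=\vartheta\tau_0$ with $\vartheta<1$ close to $1$. Then choose $\eta>0$ so small that, with $\eta'=(2\tau+1)\eta$,
\begin{equation}\label{eta}
\begin{gathered}
\tau\mu+\eta'<u,\qquad\tau I+\eta'<s-\eta,\qquad s+\gamma u>1+\eta,\\
2(u-\tau\mu)+\tau I+3\eta'<s'.
\end{gathered}
\end{equation}
Note that $\bar k-\tau\log n\to\infty$. Fix $T$ satisfying (\ref{ld}), or $T=1$ if $\tau=0$.

\medskip
\emph{The second step} constructs the perturbations. By (A4) and the density of the regular states there is a regular state $y$ such that $\partial_zG(\cdot,y)$ does not vanish identically on $[0,1]^d$. Take $t_*$ from Lemma \ref{le5}. By Lemmas \ref{le4} and \ref{le5} and compactness, there is a neighborhood $O\subseteq K$ of $y$ such that for large $n$
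\begin{equation}\label{minor}
\PROB\{\tilde\Phi_{t_*}(z)\in A\}\ge c|A\cap O|\qquad(z\in K,\ (\tilde G,\tilde H)\in\U_n).
\end{equation}
Moreover
\begin{equation}\label{read}
\PROB\big\{|\partial_zG(X_{t_*+1},\Phi_{t_*}(z))J_{t_*}(z)v|\ge c\big\}\ge c\qquad(z\in K,\ v\in\Sp).
\end{equation}
Indeed, the absolute value in (\ref{read}) is bounded, and its expectation is continuous in $(z,v)$ and positive by Lemma \ref{le5}.

Choose $x\in(0,1)^d$ with $\partial_zH(x,y)$ invertible. Then $H(x,\cdot)$ is an open map near $y$, so $H(x,y)$ is an interior point of $K$. Let $Q\subseteq(0,1)^d\times O$ be a closed cube around $(x,y)$ which $H$ maps into the interior of $K$. Set
\[
\delta=n^{-u},\qquad\nu=\lfloor(\delta(\log n)^2)^{-1/p}\rfloor,\qquad M=\nu^{d+r}=n^{\gamma u+o(1)}.
\]
Partition $Q$ into $M$ congruent cubes $Q_j$, and let $Q_j'$ be the concentric cubes of half the side length. By rescaling one smooth function we get $\psi_j:\R^{d+r}\to[0,1]$, supported in the interior of $Q_j$ and equal to $1$ on $Q_j'$. With a fixed unit vector $e$ define
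\[
H_\theta=H+\delta\sum_{j=1}^M\theta_j\psi_j\,e\qquad(\theta\in\{0,1\}^M).
\]
Then $\|H_\theta-H\|_p\le c\delta\nu^p\le c/(\log n)^2$, and $(G,H_\theta)\in\U_n$ for large $n$. We take $\theta$ uniformly distributed and bound the Bayes risk from below.

We may assume that $|\hat Y|\le\sup|G|$, and also that the memory is $\bar k$. For if $k_n>\bar k$, then by Lemma \ref{le3} b) shortening the memory changes the target in $L_1$, and the law of the inputs and responses in total variation, by at most $cne^{-L_n/c}$. This is smaller than any power of $n$.

\medskip
\emph{The third step} bounds the influence of one coordinate of $\theta$. Let $\Delta_{j,t}$ be the change in $m_t^{(\bar k)}$ when $\theta_j$ is switched from $0$ to $1$. The computation of $m_t^{(\bar k)}$ evaluates $H_\theta$ at $\bar k$ points. We say that it \emph{visits} $Q_j$ if one of them lies in $Q_j$. Let $\pi_j$ be the conditional probability of this event given $\theta$. It does not depend on $t$. Nor does it depend on $\theta_j$, since the path up to the first visit does not. We have $\sum_j\pi_j\le\bar k$. Call $j$ \emph{light} if $\pi_j\le2\bar k/M$. For each $\theta$ at least half of the indices are light.

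Without a visit $\Delta_{j,t}=0$. After the first visit, Lemma \ref{le3} a) applies to the two paths with $\theta_j=0$ and $\theta_j=1$. Hence for large $n$
\begin{equation}\label{infl}
\EXP\{\Delta_{j,t}^2\,|\,\theta\}\le\pi_j\,n^{-s+\eta}.
\end{equation}
For $\beta<\infty$ we have used (\ref{su}) and $\Lambda'$ slightly larger than $\Lambda_+(q)$. For $\beta=\infty$ we have used $\Lambda'=0$ and a moment of order slightly smaller than $\bar\kappa$.

\medskip
\emph{The fourth step} shows that sufficiently often one light coordinate has a large effect on the target. Write $X_i'=X_{n-\bar k+i}$ $(i=1,\dots,\bar k+1)$ for the inputs of $m_{n+1}^{(\bar k)}$, and $Z_0=0$, $Z_i=H_\theta(X_i',Z_{i-1})$ for its states. Set
\[
l=\lfloor\tau\log n/T\rfloor,\qquad i_0=\bar k-lT-t_*,
\]
so that $i_0\to\infty$. Let $A_j$ be the event that $j$ is light, that $Q_j$ is first visited at step $i_0$, and that $(X'_{i_0},Z_{i_0-1})\in Q_j'$. These events are disjoint, and $A_j$ does not depend on $\theta_j$.

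By (\ref{minor}), $(X'_{i_0},Z_{i_0-1})$ lies in $Q_j'$ for some light $j$ with probability at least $c$. An earlier visit to the same $Q_j$ forces $X'_{i_0}$ to be within $c/\nu$ of an earlier $X_i'$, which has probability at most $c\bar k\nu^{-d}\to0$. So $\sum_j\PROB(A_j)\ge c$.

Condition on $\theta$ and $X_1',\dots,X'_{i_0}$, and assume that $A_j$ occurs. The paths $Z^0$ and $Z^1$ with $\theta_j=0$ and $\theta_j=1$ stay in $K$, and they have distance exactly $\delta$ at step $i_0$. Call an input \emph{neutral} if it lies outside the projection of $Q_j$ on $[0,1]^d$. Under neutral inputs both paths follow the same map. An input is neutral with probability at least $1-c\nu^{-d}$.

Split the next $lT$ steps into blocks of length $T$. At the start of a block let $z$ be the value of $Z^0$ and $v$ the direction of $Z^1-Z^0$. Call the block \emph{successful} if its inputs are neutral and the event in (\ref{ld}) occurs for $(z,v)$. Given that the earlier blocks were successful, this has conditional probability at least
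\[
e^{-T(I+\eta)}-cT\nu^{-d}\ge e^{-T(I+2\eta)}.
\]
By (\ref{lin}), a successful block multiplies the distance of the paths by a factor between $e^{T(\mu-2\eta)}$ and $e^{T(\mu+2\eta)}$, provided the distance at its start is below a fixed $\varrho$. By induction this proviso holds along successful blocks, because the distance never exceeds $n^{-u+\tau\mu+\eta'}$, which tends to zero by (\ref{eta}).

After $l$ successful blocks, $t_*+1$ inputs remain. By (\ref{read}), (\ref{lin}) and the uniform continuity of $\partial_zG$, with probability at least $c$ they are neutral and make $|\Delta_{j,n+1}|$ at least $c$ times the distance reached. Hence for large $n$ the events
\[
B_j=A_j\cap\{|\Delta_{j,n+1}|\ge\zeta_n\},\qquad\zeta_n=n^{-(u-\tau\mu)-\eta'},
\]
satisfy
\begin{equation}\label{Bj}
\sum_{j=1}^M\PROB(B_j)\ge n^{-\tau I-\eta'}.
\end{equation}

\medskip
\emph{The fifth step} shows that on a fixed fraction of these events the observed responses do not reveal the coordinate. Let
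\[
C_j=\Big\{\sum_{t=1}^{n-\bar k}\Delta_{j,t}^2\le1\Big\},\qquad
D_j=\Big\{\sum_{t=n-\bar k+1}^{n}\Delta_{j,t}^2\le1\Big\},\qquad
E_j=B_j\cap C_j\cap D_j.
\]
Given $\theta$, the events $B_j$ and $C_j$ depend on disjoint sets of inputs and are independent. For light $j$, (\ref{infl}) and (\ref{eta}) give
\[
\PROB\{C_j^c\,|\,\theta\}\le\frac{2\bar k}M\,n^{1-s+\eta}\le\frac12
\]
for large $n$. The events $D_j$ do depend on the inputs which cause the amplification. However, (\ref{infl}) implies $\sum_j\PROB(D_j^c)\le\bar k^2n^{-s+\eta}$. By the second inequality in (\ref{eta}) this is negligible compared with (\ref{Bj}), which is the reason for stopping the amplification at $\tau$ instead of $\tau_0$. Therefore
\[
\sum_{j=1}^M\PROB(E_j)\ge\frac12\sum_{j=1}^M\PROB(B_j)-\sum_{j=1}^M\PROB(D_j^c)\ge\frac14\,n^{-\tau I-\eta'}.
\]

\medskip
\emph{The sixth step} completes the proof. The event $E_j$ is determined by the inputs and by $(\theta_i)_{i\ne j}$. Condition on these, and assume that $E_j$ occurs. Then $\theta_j$ is uniform on $\{0,1\}$. The two corresponding laws $P_0,P_1$ of $(Y_1,\dots,Y_n)$ are normal, with mean vectors at distance at most $\sqrt2$. So $\int\min\{dP_0,dP_1\}\ge c$. The two values of the target differ by at least $\zeta_n$. Hence the conditional mean squared error of any prediction is at least
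\[
\frac{\zeta_n^2}4\int\min\{dP_0,dP_1\}\ge c\zeta_n^2.
\]
Since the $E_j$ are disjoint, the Bayes risk is at least
\[
c\zeta_n^2\sum_{j=1}^M\PROB(E_j)\ge c\,n^{-2(u-\tau\mu)-\tau I-3\eta'}.
\]
By (\ref{eta}) this is of larger order than $n^{-s'}$. As $s'>\alpha(\beta)$ was arbitrary, the theorem follows. \hfill$\Box$

\end{document}
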